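# A short termination proof for learning deterministic timed automata via timed classification trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Teng et al. gave a tree-based algorithm that learns a deterministic timed automaton with multiple clocks from a teacher who also reveals clock resets. We give a short proof of its termination and correctness. The proof uses one lemma about a single transition and one counter: every counterexample adds a jump between leaves, and no two jumps have the same source and region action. The algorithm is unchanged. The partition function that it imports to build guards is used only through a specification: the guards partition the clock valuations, and each contains the region of its sample. The same counter yields the original bound on equivalence queries and smaller bounds on membership and reset information queries.

**Keywords** active learning, timed automata, timed classification tree, termination, query complexity

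## 1 Introduction

In active learning, a learner identifies an unknown automaton by questioning a teacher. Angluin's algorithm does so for regular languages with membership and equivalence queries [1]. Rivest and Schapire showed how to extract one distinguishing suffix from a counterexample [2], and Kearns and Vazirani organized such suffixes in a classification tree [3].

For timed models, learners are known for event-recording automata [4], one-clock timed automata [5,6] and deterministic timed automata (DTAs) with multiple clocks [7,8]. Teng et al. [9] replaced the observation table of [8] by a timed classification tree. Their main theorem [9, Theorem 3] says that the resulting algorithm terminates with a correct automaton, and [9, Theorem 4] bounds its queries. Theirs is the only proof we know. We simplify it in two places.

**Reasoning about whole words.** The original proof rests on two auxiliary theorems [9, Theorems 1 and 2]. These import two lemmas on valid successors of words [8, Lemmas 3.5 and 3.6], and distinguish whether all, part or none of a test can be executed. We describe tests by a one-letter recursion, so a single lemma about one transition replaces all four statements.

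**Measuring progress on the hypothesis.** The original proof counts the locations and transitions of the hypothesis, and states that each iteration adds a leaf or refines a partition of the guards. It does not show that a counterexample always has an erroneous position, or that an added jump carries new information. We count only the jumps stored in the tree, and prove both facts. Successive hypotheses are never compared.

The underlying ideas are classical. Regions are due to Alur and Dill [10], and were used for learning in [4,8]. Locating the position where a counterexample changes its outcome is the argument of [2], and our check that a split is legitimate is the one in [9, Section 4.1]. Building guards from samples comes from the learning of symbolic automata [11,12]. The closest argument there is that of Argyros and D'Antoni [13], in which a counterexample either splits a state or corrects a guard. Kinoshita and Waga [14] similarly charge equivalence queries to newly seen classes of delays.

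Our contributions are the following.

- A complete proof of termination and correctness for the algorithm of [9], with any partition function satisfying Definition 2. The only external results used are the basic properties of regions.
- A short count of the queries. It recovers the bound mnΛ² on equivalence queries and lowers the bound on membership queries from mnΛ²(h + nΛ + mnΛ²) to mnΛ²(h + nΛ). The notation is that of Section 4.2.

## 2 Preliminaries

Let Σ be a finite alphabet and C a finite set of clocks, both nonempty. A *valuation* assigns a non-negative real to each clock. A *reset vector* b ∈ {⊤,⊥}^C marks with ⊤ the clocks to be set to 0. We write **⊤** for the vector that resets every clock.

### 2.1 Timed automata and regions

A *timed automaton* has a finite set L of locations, an initial location, a set of accepting locations, and finitely many transitions (l, σ, φ, b, l′). The guard φ is a conjunction of comparisons of clocks with natural numbers.

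A run on a *timed word* (σ₁,t₁)…(σₖ,tₖ) starts in the initial location with all clocks at 0. In its i-th move it waits for time tᵢ, reaching a valuation vᵢ. It then takes a σᵢ-transition whose guard holds at vᵢ and applies that transition's reset vector bᵢ. The language ℒ(A) consists of the timed words with a run ending in an accepting location.

The automaton is *deterministic* if distinct transitions with the same source and action have disjoint guards. It is a *complete* DTA (CTA) if moreover every timed word has a run. A DTA is completed by adding a rejecting sink, always entered with reset **⊤**. As in [8,9], we fix a target A that is a CTA.

A *reset-clocked word* is a finite sequence of triples e = (σ, v, b), and we put resets(e) = b. It is *valid* if it is the sequence (σ₁,v₁,b₁)…(σₖ,vₖ,bₖ) recorded along a run of A. Prefixes of valid words are valid.

**Definition 1** (Regions [10]). Let κ(c) be the largest constant compared with the clock c in A. Two valuations are *equivalent*, written ν ∼ ν′, if both of the following hold:

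- each clock c lies, under both valuations, in the same one of the 2κ(c)+2 intervals {0}, (0,1), {1}, …, {κ(c)}, (κ(c),∞);
- the fractional parts of the clocks c with value at most κ(c) are ordered in the same way, including ties.

The classes are called *regions*. They form a finite set R, and ⟦ν⟧ denotes the region of ν.

We use the following standard properties [10]. If ν ∼ ν′, then:

- **(R1)** ν and ν′ satisfy the same guards of A;
- **(R2)** applying the same reset to ν and ν′ gives equivalent valuations;
- **(R3)** for each d ≥ 0 there is d′ ≥ 0 with ν + d ∼ ν′ + d′.

A *region action* is a pair (σ, r) ∈ Σ × R, and a *region word* is a finite sequence of region actions.

### 2.2 The learning setting

The learner knows Σ, C and κ, which the algorithm of [9] needs in order to form regions. The teacher answers three kinds of queries.

- A *membership query* MQ(w) returns + if the reset-clocked word w is valid and its run accepts, and − otherwise.
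- A *reset information query* supplies the actions and valuations of a run of A, and returns its resets.
- An *equivalence query* confirms that ℒ(H) = ℒ(A), or returns a timed word on which H and A disagree, together with the resets of A on it.

To turn sample valuations into guards, the algorithm calls a subroutine.

**Definition 2** (Partition function). A partition function receives valuations v₁ = 0, v₂, …, vₚ lying in distinct regions. It returns a partition I₁, …, Iₚ of the set of all valuations, each part a finite disjoint union of guards, such that ⟦vⱼ⟧ ⊆ Iⱼ for every j.

If the guards are unions of regions, the last condition just says vⱼ ∈ Iⱼ. One example takes Iⱼ = ⟦vⱼ⟧ for j ≥ 2 and lets I₁ be the rest. Guards of a hypothesis are allowed to constrain differences of clocks. This is unavoidable when two samples differ only in the order of their fractional parts, and it adds no expressive power [15].

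In [9] this subroutine is imported from [8]. We take Definition 2 as its specification, and neither use nor re-verify the particular formulas of [8].

## 3 Timed classification tree

The algorithm extends words one letter at a time, always in the following way.

**Definition 3** (Step). Let w be a reset-clocked word and a = (σ, r) a region action. An *a-step of w* is a triple e = (σ, v, b) with v ∈ r such that we is valid. If there is no such triple, the a-steps of w are instead the triples (σ, v, **⊤**) with v ∈ r.

The *outcome* of testing w with a region word is a sequence of reset vectors followed by a sign:

out(w, ε) = MQ(w),  out(w, aξ) = resets(e) · out(we, ξ), where e is an a-step of w.  (1)

For a valid word w whose run ends in location l with valuation ν, put s(w) = (l, ⟦ν⟧). For every invalid word, put s(w) = †.

**Lemma 1.** Suppose that s(w) = s(w′), and let e and e′ be a-steps of w and w′, respectively. Then resets(e) = resets(e′) and s(we) = s(w′e′). Consequently, out(w, ξ) does not depend on the steps chosen, and depends on w only through s(w).

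*Proof.* Let a = (σ, r). Since A is complete, a step of w gives a valid word exactly when w is valid and some delay takes its final valuation into r. By (R3), this holds for both w and w′ or for neither.

If it holds for neither, both steps have reset **⊤** and lead to †. If it holds for both, the two steps leave the same location on σ at valuations in r. They use the same transition, by (R1) and determinism, and end in the same region, by (R2).

Since s(w) determines MQ(w), the last claim follows by induction on |ξ|. □

The outcome is the pair of functions g_tr, f_tr of [9], written as one word. There one takes a valid continuation of w along the longest possible prefix of ξ. If it does not cover ξ, or if w is invalid, the resets are padded with **⊤** and the sign is −. A valid continuation is a sequence of steps, and by maximality any further steps give invalid words. So this is one of the choices allowed in (1).

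**Definition 4** (Timed classification tree [9]). The internal nodes of the tree hold region words, and the root holds ε. The edges leaving a node carry distinct outcomes. The leaves hold reset-clocked words. The tree also stores a set of *jumps* (u, e, q), where u and q are leaves and e is an a-step of u for some region action a.

We call (u, a) the *key* of such a jump. The operations on the tree are those of [9].

**Sift.** To compute sift(w), start at the root, and at each internal node ξ follow the edge labelled out(w, ξ). If that edge is missing, create it with w as a new leaf. Return the leaf reached.

**Jump construction.** Given a leaf u and a step e of u, add the jump (u, e, sift(ue)). Every newly created leaf receives its *initial jumps* in this way, one for each region action (σ, ⟦0⟧) with σ ∈ Σ.

**Split.** Suppose that sift(w) = q and out(w, ξ) ≠ out(q, ξ). Replace q by an internal node ξ with children q and w, and label the two edges by these outcomes. For every jump (u, e, q), resume the sift of ue at ξ and make the result its new target.

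Attaching a leaf changes no existing path. A split only lengthens the paths that ended at q, and it updates the jumps concerned. Hence the operations maintain

sift(q) = q for every leaf q,  sift(ue) = q for every jump (u, e, q).  (2)

**Hypothesis construction.** The locations of H are the leaves, and the initial location is ε. A leaf q is accepting if MQ(q) = +, which can be read from the first edge of its path.

For each leaf u and action σ, apply the partition function to the valuations of the jumps (u, (σ, vⱼ, bⱼ), qⱼ). On Iⱼ, let H move from u to qⱼ with reset bⱼ. We shall see that keys never repeat, so these valuations do lie in distinct regions. By Definition 2, H is a CTA with the following property.

**(H)** If (u, e, q) is a jump with key (u, (σ, r)), then from u, on σ, at every valuation in r, H applies resets(e) and moves to q.

## 4 Learning DTAs with the tree

**Algorithm 1** (Teng et al. [9]).

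1. Start with the root alone and sift ε. This creates the leaf ε and triggers its initial jumps.
2. Construct H and ask an equivalence query. If the answer is positive, return H.
3. Analyse and process the counterexample as below, and go to 2.

We call one execution of line 3 a *round*.

### 4.1 Counterexample analysis and processing

Let ω be the counterexample, and let ctx = (σ₁,v₁,b₁)…(σₖ,vₖ,bₖ) record the run of A on ω. Put aᵢ = (σᵢ, ⟦vᵢ⟧) and, for 0 ≤ i ≤ k,

ξᵢ = aᵢ₊₁ … aₖ,  oᵢ = bᵢ₊₁ … bₖ · MQ(ctx).

Let q₀ = ε, q₁, …, qₖ be the locations, and b′₁, …, b′ₖ the resets, along the run of H on ω.

**Analysis.** Position i ≥ 1 passes the *prefix analysis* if b′ᵢ = bᵢ. It passes the *suffix analysis* if out(qᵢ, ξᵢ) = oᵢ. The *erroneous position* is the first position that fails either.

(The suffix analysis in [9] prints resets(ctx[: i+1]) for the resets of the suffix. We read this as resets(ctx[i+1 :]), in agreement with Example 3 there.)

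**Processing.** Let i be the erroneous position and u = qᵢ₋₁. Choose an aᵢ-step e of u and compute sift(ue).

- If (b′ᵢ, qᵢ) = (bᵢ, sift(ue)), split qᵢ using the word ue and the test ξᵢ.
- Otherwise, add the jump (u, e, sift(ue)).

The second item combines processing I of [9] with the second case of its processing II, since they perform the same operation.

### 4.2 Termination, correctness, and complexity

Let n = |L| and m = |Σ|. Let N ≤ n|R| + 1 be the number of values taken by s, and put K = Nm|R|.

**Theorem 1** (Termination and correctness). For every target CTA A, every partition function satisfying Definition 2, and all choices of steps and counterexamples, Algorithm 1 terminates and returns a CTA H with ℒ(H) = ℒ(A). It creates at most N leaves and K jumps, and asks at most K equivalence queries.

*Proof.* By Lemma 1, words with the same value of s follow the same path in the tree. Each leaf sifts to itself, so there are never more than N leaves. In particular, the creation of leaves and their initial jumps always comes to an end, and at most K keys can ever occur.

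We show that *every round adds a jump, and no key is ever repeated*. Initial jumps have new keys because their source is new. Consider a round, assuming that no key has been repeated so far.

Each letter of ctx is a step of the prefix before it, so out(q₀, ξ₀) = o₀ by (1). On the other hand, out(qₖ, ξₖ) = MQ(qₖ) is the verdict of H on ω, while oₖ is the verdict of A, and these differ. Hence the erroneous position i exists, and by its minimality out(u, ξᵢ₋₁) = oᵢ₋₁. Expanding this equality by (1) gives

resets(e) = bᵢ  and  out(ue, ξᵢ) = oᵢ.  (3)

Suppose the round calls for a split. Then b′ᵢ = bᵢ, so it is the suffix analysis that failed, and out(qᵢ, ξᵢ) ≠ oᵢ = out(ue, ξᵢ). The split is therefore legitimate. It creates a leaf, which receives its initial jumps.

Otherwise the round adds a jump with key (u, aᵢ). Suppose that an earlier jump (u, e′, q′) had this key. The resets of H and A agree before position i, so H reads σᵢ from u at the valuation vᵢ. Applying in turn (H), (2), Lemma 1 and (3), we get

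(b′ᵢ, qᵢ) = (resets(e′), q′) = (resets(e′), sift(ue′)) = (resets(e), sift(ue)) = (bᵢ, sift(ue)).

This is the condition for a split, a contradiction. So the key is new.

There is at least one jump after line 1, and there are never more than K. Hence there are at most K − 1 rounds, and one of the first K equivalence queries is answered positively. The CTA then returned recognizes ℒ(A). □

For the query bounds, let Λ = |C|! · 2^|C| · ∏_{c∈C}(2κ(c)+2), as in [9]. Let h ≥ 1 bound the lengths of the counterexamples, and let D be the depth of the final tree.

**Theorem 2** (Complexity). In the setting of Theorem 1, we have D ≤ nΛ, and Algorithm 1 asks at most

- mnΛ² equivalence queries,
- mnΛ²(h + D) membership queries, and
- hmnΛ²(h + D) reset information queries.

*Proof.* A region is determined by the interval of each clock, a listing of the clocks by fractional part, and the set of ties among the |C| − 1 adjacent pairs of that listing. Thus |R| ≤ Λ/2, which gives N ≤ nΛ and 2K ≤ mnΛ². The first bound now follows from Theorem 1. Every internal node other than the root is created together with a leaf other than ε, so D ≤ N ≤ nΛ.

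Outside the analysis, each evaluation of out tests the word ue of a jump, or a word that is or is about to become a leaf. Charge the evaluation to that jump or leaf. Since sifts are resumed after a split, each jump or leaf is charged at most once for each internal node on its path in the final tree. This accounts for at most (K + N)D ≤ 2KD evaluations.

The analysis needs at most h evaluations per round, together with the value MQ(ctx). Each evaluation costs at most one membership query. The total is therefore at most

2KD + K(h + 1) ≤ 2K(h + D) ≤ mnΛ²(h + D).

Finding a step costs at most one reset information query, because the learner knows the current valuation and can decide by itself whether a region is reachable. Every test has length at most h − 1. Outside tests, one step is computed per jump and one per split, hence at most 2K in all. So the number of reset information queries is at most

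(h − 1) · 2K(h + D) + 2K ≤ hmnΛ²(h + D). □

These bounds imply those of [9, Theorem 4]. They also hold if n does not count a sink added during completion. Such a sink contributes only one value of s, so N ≤ n|R| + 2 ≤ nΛ still holds.

## 5 Illustrative case

The following run shows why we count jumps. Take one action σ and one clock c, reset on every transition. The target has three locations and accepts the timed words with at least two delays of length at least 1. Let the partition function extend each sample's guard up to the next sample. Write x = (σ, 0, ⊤) and y = (σ, 1, ⊤).

After line 1 there is one leaf ε and one jump (ε, x, ε). The teacher can then return the same counterexample yy three times.

| Round | Erroneous position | Effect on the leaves | New jumps |
|---|---|---|---|
| 1 | 1 | the test (σ, c = 1) splits y from ε | (y, x, y) |
| 2 | 1 | none | (ε, y, y) |
| 3 | 2 | sifting creates the leaf yy | (y, y, yy), (yy, x, yy) |

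The fourth hypothesis is correct. The first three all have the empty language, and round 2 adds no leaf. The number of jumps nevertheless grows in every round: 1, 2, 3, 5.

## 6 Conclusion

For any partition function satisfying Definition 2, the learner of [9] terminates because every counterexample adds a jump with a new key, and there are finitely many keys. Time enters the finiteness argument only through Lemma 1, which concerns a single transition. The same count bounds all three kinds of queries.
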